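\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\tu}{\tilde{\mathbf{u}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ec}{\epsilon_{\mathrm{c}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Exact rate analysis of distributed methods for coupled convex problems:
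A threshold for acceleration in network systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best convergence rate, uniform in the size of the network, that a
distributed method can achieve for strongly convex problems with sparse coupling
inequalities under the Slater condition. The rate is governed by two numbers: the growth
rate $b$ of the balls of the network, and the fraction $\rho<1$ of each constraint that is
used by a given Slater vector. After $k$ communication rounds, the optimal relative
suboptimality of an exactly feasible point is of order $k^{-2}$ if $b\rho^2<1$, of order
$k^{-2}\ln k$ if $b\rho^2=1$, and of order $k^{-q}$, with $q=\ln b/\ln(b\rho)\in(1,2)$, if
$b\rho^2>1$. The upper and lower bounds match up to constants. The lower bounds hold for
all methods, with unlimited messages and local computation, and the exponent is exact on
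every homogeneous network. The threshold comes from a power law, with exponent $q$, for the
tail of the Lagrange multipliers. Above the threshold the dual fast gradient method is not
optimal. We attain the optimal rate in all three regimes with one first order method, which
does not need to know $b$. We also apply it to distributed model predictive control.
\end{abstract}

\section{Introduction}

In distributed model predictive control (MPC), and in many resource allocation problems, a
large number of subsystems must choose decisions that satisfy hard coupling constraints,
while each subsystem talks only to its neighbors. The sampling period allows a fixed number
of communication rounds, and this number does not increase when more subsystems are
connected. It is therefore important to know what accuracy can be certified after $k$
rounds in a network of arbitrary size.

The usual tool for such problems is dual decomposition. For strongly convex costs, dual
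fast gradient and accelerated primal-dual methods converge at the rate $\cO(1/k^2)$
\cite{Gis,HamAyb,NecNed,PatBem}. This rate is optimal for first order methods when the norm
of the optimal multiplier is regarded as a given constant \cite{OuyXu}. Necoara and Nedelcu
\cite{NecNed} estimated this norm by the Slater bound $\mathcal{R}_{\mathrm d}$ of
\cite{NedOzd} and tightened the constraints, as in \cite{Doa}. For $p$ constraints they
obtained a feasible $\epsilon_{\mathrm{out}}$-optimal point in
$\cO(p^{1/4}\mathcal{R}_{\mathrm d}/\sqrt{\epsilon_{\mathrm{out}}})$ iterations. However,
$p$ and $\mathcal{R}_{\mathrm d}$ are typically proportional to the number $M$ of
subsystems. For an accuracy $\epsilon$ per subsystem, the certificate is then of order
$M^{3/4}/\sqrt{\epsilon}$. Experiments indicate that the Slater bound is conservative
\cite{NecNed} and that dual methods scale well with $M$ \cite{Con}. Linear rates are known
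in terms of error bound constants or spectral condition numbers \cite{NecNed15,Yar}, but
these are global quantities which the Slater condition does not control.

Guarantees that do not depend on $M$ are known in two settings. If the active constraints
are uniformly well conditioned, the solution depends only weakly on distant data
\cite{Bro,RebTat,Shi}. This requirement is much stronger than the Slater condition, and in
MPC it would have to hold for every active set that can occur. In distributed computing,
local approximation schemes exist for packing and covering linear programs \cite{KMW}. The
closest precedent for the role of the graph is the work of Flor\'een et al.\ \cite{Flo}.
They show that max-min linear programs have a local approximation scheme when balls grow
slowly, but not on general graphs of bounded degree. These results do not determine the
rate under the Slater condition, nor whether the rate $1/k^2$ survives as the network
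grows.

\emph{Contribution.} We answer both questions. Suppose that balls of radius $r$ contain
$\cO(b^r)$ subsystems and that a known Slater vector uses at most a fraction $\rho$ of each
constraint. Define
\begin{equation}\label{psi}
\psi(k)=
\begin{cases}
k^{-2} & \text{if } b\rho^2<1,\\
k^{-2}\ln (2k) & \text{if } b\rho^2=1,\\
k^{-q} & \text{if } b\rho^2>1,
\end{cases}
\qquad\text{where}\quad q=\frac{\ln b}{\ln (b\rho)} \quad\text{for } b\rho>1 .
\end{equation}
\begin{enumerate}
\item We give a first order method that returns after $k$ rounds an exactly feasible point
with relative suboptimality $\cO(\psi(k))$. The constant does not depend on $M$, on $p$ or
on the multipliers (Theorem \ref{th_upper}).
\item We prove that no distributed method does better than a constant times $\psi(k)$
(Theorem \ref{th_sharp}). Moreover, the exponent is optimal on each infinite
vertex-transitive graph. Together with item 1, this gives our main result, Theorem
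\ref{th_main}.
\item We prove that the number of optimal multipliers larger than $s$ decays like $s^{-q}$
(Theorem \ref{th_tail}). Thus acceleration breaks down exactly when their mean square stops
being bounded. Above the threshold, the dual fast gradient method has a strictly worse
exponent than the optimal one (Remark \ref{rem_dfg}).
\item As an application, we obtain a feasible, stable and nearly optimal distributed MPC
scheme whose number of rounds depends neither on $M$ nor on the state (Theorem
\ref{th_mpc}).
\end{enumerate}

Our method is of extragradient type \cite{Nem}. The idea of letting the primal step sizes
depend on the current multipliers is Sherman's area convexity \cite{She}. Jambulapati and
Tian \cite{JamTia} showed how to use it without an inner loop, obtaining the rate
$\cO(\ln p/k)$ for box-simplex games. The hyperbolic sine was used as a mirror map in
\cite{GHS}. Mixing with a Slater vector, restarting, and lower bounds from
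indistinguishable instances are standard devices. To our knowledge, the rate \eqref{psi},
the tail bound and the constructions that match them are new.

\emph{Paper outline.} Section \ref{sec_hdg} gives a dual method that controls an
exponential moment of the constraint violations. Section \ref{sec_feas} removes these
violations locally and derives the upper bound. Section \ref{sec_lower} contains the lower
bounds, and Section \ref{sec_mpc} the application to MPC.

\emph{Notation:} We write $\ip{\cdot,\cdot}$ and $\|\cdot\|$ for the Euclidean inner
product and norm, $[\cdot]_+$ for the componentwise positive part and $\eb$ for the vector
of ones. For a block vector $\bu$ and weights $w_i>0$ we put
$\|\bu\|_w^2=\sum_i w_i\|\bu_i\|^2$. In a graph, $\dist$ is the shortest path distance and
$\cB(i,r)$ is the closed ball with center $i$ and radius $r$.

\subsection{Problem formulation}

The subsystems $i=1,\dots,M$ are vertices of an undirected communication graph $\cG$. Any
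other vertices of $\cG$ only relay messages. Subsystem $i$ chooses $\bu_i$ in a nonempty
compact convex set $\bU_i\subset\mathbb{R}^{n_i}$, and $\bU=\prod_i\bU_i$. We consider the
problem:
\begin{equation}\label{prob}
F^*=\min_{\bu\in\bU}\Big\{F(\bu):\;\;
h_j(\bu)=\sum_{i\in\cN_j}g_{ji}(\bu_i)-1\le 0,\quad j=1,\dots,p\Big\},
\end{equation}
where the functions $g_{ji}$ are convex and \emph{nonnegative} on $\bU_i$, and the
subsystems in each nonempty set $\cN_j$ are pairwise adjacent. We put
$\cC_i=\{j: i\in\cN_j\}$ and call $h_j(\bu)+1$ the \emph{load} of constraint $j$. Every
strictly feasible inequality that is a sum of local convex terms can be written in this
way: subtract from each term its minimum over $\bU_i$ and divide by the resulting
right-hand side. In particular, linear inequalities with coefficients of any sign are
covered.

\begin{assumption}\label{as_data}
$(i)$ On $\bU$, the function $F$ is $\sigma$-strongly convex and has an $L$-Lipschitz
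gradient, with $L\geq\sigma$. Each partial gradient $\nabla_iF(\bu)$ depends only on the
blocks in $\cB(i,1)$ and has norm at most $c_{\mathrm F}$.

$(ii)$ Each $\bU_i$ has diameter at most $D$, each $g_{ji}$ is $c_{\mathrm h}$-Lipschitz,
and $|\cN_j|,|\cC_i|\le\omega$.

$(iii)$ For some $b>1$, we have $|\cB(i,r)|\le c_b b^r$ for all $i$ and all $r\ge 0$.
\end{assumption}

\begin{assumption}\label{as_slater}
We are given $\rho\in(0,1)$ and a Slater vector $\tu\in\bU$ at which all the loads are at
most $\rho$.
\end{assumption}

Every graph of bounded degree satisfies $(iii)$ for some $b$, and lattices satisfy it for
all $b>1$. We denote by $\bu^*$ the solution of \eqref{prob}, by
$d(\lambda)=\min_{\bu\in\bU}F(\bu)+\ip{\lambda,h(\bu)}$ the dual function and by
$\lambda^*\geq 0$ any optimal multiplier, so that $d(\lambda^*)=F^*$. We measure accuracy
relative to the initial duality gap:
\[
\Delta=F(\tu)-d(0)=F(\tu)-\min_{\bu\in\bU}F(\bu).
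\]
Since $\Delta\le c_{\mathrm F}DM$, relative accuracy $\epsilon$ implies accuracy
$\cO(\epsilon)$ per subsystem. The Slater bound mentioned above is
$\|\lambda^*\|\le\mathcal{R}_{\mathrm d}=\Delta/(1-\rho)$. By strong convexity:
\begin{equation}\label{growth}
\tfrac{\sigma}{2}\|\bu-\bu^*\|^2\le F(\bu)-F^*\qquad\text{for all feasible }\bu .
\end{equation}

The data of subsystem $i$ are $\bU_i$, $\tu_i$, the map $\nabla_iF$, and $\cN_j,g_{ji}$ for
$j\in\cC_i$. A \emph{$k$-round method} is any rule in which the output of subsystem $i$ is
a function of the data held in $\cB(i,k)$. The rule may also use the whole graph, the
constants in the assumptions and shared random numbers. Every algorithm with $k$ exchanges
between neighbors is of this form. Throughout the paper, $c,C,C_1,\dots$ are positive
constants that depend only on $\sigma,L,c_{\mathrm F},c_{\mathrm h},D,\omega,c_b,b$ and
$\rho$.

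\section{Controlling the constraint violations using a hyperbolic dual gradient method}
\label{sec_hdg}

The usual analysis of dual methods bounds the Euclidean norm of $[h(\bu)]_+$. In a network
with fast growth this is not enough, because one large violation can be removed only by
moving many subsystems. We will control instead the quantity:
\[
\cP_T(\bu)=\sum_{j=1}^p\Big(\cosh\big(\eta T[h_j(\bu)]_+\big)-1\Big),
\]
which is quadratic for small violations and exponential for large ones. Here $T$ is the
number of iterations, and the parameters of the method are:
\[
\eta=\frac{1}{2+100\,\omega c_{\mathrm h}D},\qquad
\beta=\frac{1}{128\,\omega D^2},\qquad
\alpha=\frac{1}{\sigma D^2T},\qquad
T_0=\Big\lceil\frac{128\,\omega L}{\sigma}\Big\rceil .
\]
For a starting point $\ba\in\bU$ we define:
\[
\varphi_j(\bu)=\frac{\beta}{2}\sum_{i\in\cN_j}\|\bu_i-\ba_i\|^2,\qquad
w_i(y)=\beta\Big(1+\sum_{j\in\cC_i}\cosh y_j\Big).
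\]
Note that $0\le\varphi_j\le 1/2$ on $\bU$, and that $\alpha L\le\beta$ when $T\ge T_0$.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\begin{center}\textbf{Algorithm (HDG)}$(\ba,T)$\end{center}
Set $\bv^0=\ba$ and $y^0=0\in\mathbb{R}^p$. For $t=0,\dots,T-1$ compute:
\begin{enumerate}
\item $\lambda_j^t=(1-\varphi_j(\bv^t))\sinh y_j^t$
\item $\bu^t=\arg\min\limits_{\bu\in\bU}\;\alpha\ip{\nabla F(\bv^t),\bu}
+\eta\ip{\lambda^t,h(\bu)}+\frac12\|\bu-\bv^t\|^2_{w(y^t)}$
\item $y^{t+1}=[y^t+\eta h(\bu^t)]_+$
\item $\mu_j^t=(1-\varphi_j(\bv^t))\sinh y_j^{t+1}$ \ and \
$\delta_j^t=\cosh y_j^{t+1}-\cosh y_j^t$
\item $\bv^{t+1}=\arg\min\limits_{\bu\in\bU}\;\alpha\ip{\nabla F(\bv^t),\bu}
+\eta\ip{\mu^t,h(\bu)}+\ip{\delta^t,\varphi(\bu)}+\frac12\|\bu-\bv^t\|^2_{w(y^t)}$.
\end{enumerate}
Return $\hat\bu=\frac1T\sum_{t=0}^{T-1}\bu^t$.
}}
\end{center}

Although $\delta^t$ may have negative entries, the objective in Step 5 is $1$-strongly
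convex in the norm $\|\cdot\|_{w(y^{t+1})}$. Both minimizations split over the subsystems,
and for affine $g_{ji}$ they are projections on the sets $\bU_i$. Each subsystem keeps a
copy of $y_j$ for $j\in\cC_i$. An iteration then takes two rounds: one to send $\bv_i^t$
and $\|\bv_i^t-\ba_i\|^2$, and one to send the numbers $g_{ji}(\bu_i^t)$. The next lemma
gives a Lyapunov function for the method.

\begin{lemma}\label{lem_lyap}
Let Assumption \ref{as_data} $(i)$--$(ii)$ hold, let \eqref{prob} be feasible and let
$T\ge T_0$. Define:
\[
\Phi^t=\sum_{j=1}^p(1-\varphi_j(\bu^*))(\cosh y_j^t-1)+\tfrac12\|\bv^t-\bu^*\|^2_{w(y^t)}.
\]
Then $\Phi^{t+1}+\alpha(F(\bu^t)-F^*)\le\Phi^t$ for $t=0,\dots,T-1$.
\end{lemma}

\begin{proof}
We drop the index $t$, replace $t+1$ by $+$, and write $w=w(y)$ and $w^+=w(y^+)$. We compare
the minimizer in Step 2 with $\bv^+$, and the minimizer in Step 5 with $\bu^*$. Strong
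convexity gives:
\begin{align*}
&\alpha\ip{\nabla F(\bv),\bu-\bv^+}+\eta\ip{\lambda,h(\bu)-h(\bv^+)}
+\tfrac12\|\bu-\bv\|_w^2+\tfrac12\|\bv^+-\bu\|_w^2\le\tfrac12\|\bv^+-\bv\|_w^2,\\
&\alpha\ip{\nabla F(\bv),\bv^+-\bu^*}+\eta\ip{\mu,h(\bv^+)-h(\bu^*)}
+\ip{\delta,\varphi(\bv^+)-\varphi(\bu^*)}\\
&\hspace{4.5cm}+\tfrac12\|\bv^+-\bv\|_w^2+\tfrac12\|\bv^+-\bu^*\|_{w^+}^2
\le\tfrac12\|\bv-\bu^*\|_w^2 .
\end{align*}
We add these inequalities. We use $\ip{\mu,h(\bu^*)}\le0$, $\alpha L\le\beta$ and
$F(\bu)-F^*\le\ip{\nabla F(\bv),\bu-\bu^*}+\frac L2\|\bu-\bv\|^2$. With the notation
\[
c_j=\cosh y_j,\qquad
s_j^2=\sum_{i\in\cN_j}\big(\|\bu_i-\bv_i\|^2+\|\bv_i^+-\bu_i\|^2\big),\qquad
e_j=|y_j^+-y_j|,
\]
we obtain:
\begin{multline}\label{sum}
\alpha(F(\bu)-F^*)+\tfrac12\|\bv^+-\bu^*\|_{w^+}^2-\tfrac12\|\bv-\bu^*\|_w^2
+\eta\ip{\mu,h(\bu)}+\ip{\delta,\varphi(\bv^+)-\varphi(\bu^*)}\\
\le\eta\ip{\mu-\lambda,h(\bu)-h(\bv^+)}-\frac\beta2\sum_jc_js_j^2 .
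\end{multline}
For each $j$, either $y_j^+-y_j=\eta h_j(\bu)$ or $\sinh y_j^+=0$. In both cases:
\[
\eta\mu_jh_j(\bu)=(1-\varphi_j(\bv))(\delta_j+r_j),\qquad
r_j=\cosh y_j-\cosh y_j^+-(y_j-y_j^+)\sinh y_j^+\ge0 .
\]
Substituting this in \eqref{sum} and using $\varphi_j\le1/2$, we get
$\Phi^+-\Phi+\alpha(F(\bu)-F^*)\le\sum_jE_j$, where:
\[
E_j=\eta(\mu_j-\lambda_j)(h_j(\bu)-h_j(\bv^+))
-\delta_j(\varphi_j(\bv^+)-\varphi_j(\bv))-\frac{r_j}{2}-\frac\beta2c_js_j^2 .
\]
It remains to show that $E_j\le0$. Since $-1\le h_j\le\omega c_{\mathrm h}D$ on $\bU$, we
have $e_j\le1/2$. Hence $c_j/2\le\cosh\xi\le2c_j$ for all $\xi$ between $y_j$ and $y_j^+$,
and so:
\[
|\mu_j-\lambda_j|\le2c_je_j,\qquad|\delta_j|\le2c_je_j,\qquad r_j\ge c_je_j^2/4 .
\]
The Cauchy--Schwarz inequality and the choice of $\eta$ and $\beta$ give:
\[
\eta|h_j(\bu)-h_j(\bv^+)|\le\eta c_{\mathrm h}\sqrt\omega\,s_j\le\frac{\sqrt\beta}{8}s_j,
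\qquad
|\varphi_j(\bv^+)-\varphi_j(\bv)|\le\beta D\sqrt{2\omega}\,s_j=\frac{\sqrt\beta}{8}s_j .
\]
Therefore
$E_j\le c_j\big(\frac{\sqrt\beta}{2}e_js_j-\frac18e_j^2-\frac\beta2s_j^2\big)
=-\frac{c_j}{8}(e_j-2\sqrt\beta s_j)^2\le0$.
\end{proof}

We can now estimate the suboptimality and the violations of the average together.

\begin{theorem}\label{th_hdg}
Under the assumptions of Lemma \ref{lem_lyap}, the output of algorithm
\textbf{\upshape(HDG)} satisfies:
\begin{equation}\label{hdg}
F(\hat\bu)-F^*+\frac{\sigma D^2}{2}\,\cP_T(\hat\bu)\le\frac{\sigma}{128}\|\ba-\bu^*\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Summing over $t$ and using the convexity of $F$ we get:
\[
\alpha T(F(\hat\bu)-F^*)+\Phi^T\le\Phi^0\le\beta\omega\|\ba-\bu^*\|^2 .
\]
By Step 3 and the convexity of $h$, we have $y^T\ge\eta\sum_th(\bu^t)\ge\eta Th(\hat\bu)$.
Also $y^T\ge0$, so $\Phi^T\ge\frac12\cP_T(\hat\bu)$. Multiplying by $\sigma D^2$ gives
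\eqref{hdg}.
\end{proof}

Note that neither $\lambda^*$ nor the number of constraints appears on the right-hand side
of \eqref{hdg}.

\section{Recovering feasibility using local mixing with the Slater vector}
\label{sec_feas}

In this section Assumptions \ref{as_data} and \ref{as_slater} hold. We may suppose that
$b\rho>1$, since otherwise we can increase $b$ to $\rho^{-3/2}$ without changing $\psi$.
Then $q>1$ and:
\begin{equation}\label{qid}
\rho=(b\rho)^{1-q}.
\end{equation}
The three cases in \eqref{psi} correspond to $q>2$, $q=2$ and $q<2$.

\subsection{Local mixing and the size of the multipliers}

We move each subsystem towards the Slater vector by its own amount. For $\bu\in\bU$ and
$\theta\in[0,1]^M$, let $\bu^\theta\in\bU$ have the blocks
$\bu_i^\theta=(1-\theta_i)\bu_i+\theta_i\tu_i$. Let $\theta_j^{\min}$ and $\theta_j^{\max}$
be the smallest and the largest value of $\theta$ on $\cN_j$. The functions $g_{ji}$ are
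convex and nonnegative, so the load of constraint $j$ at $\bu^\theta$ is at most
$(1-\theta_j^{\min})(1+[h_j(\bu)]_+)+\rho\theta_j^{\max}$. Hence:
\begin{equation}\label{mix}
h_j(\bu^\theta)\le[h_j(\bu)]_+-\theta_j^{\min}+\rho\,\theta_j^{\max}.
\end{equation}
Thus $\theta$ may decrease by a factor $\rho$ along each edge without creating a violation.
The next lemma bounds the cost of mixing.

\begin{lemma}[see Appendix]\label{lem_cost}
Let $\bu\in\bU$ satisfy $F(\bu)\le d(0)+2\Delta$, and put $\Gamma=c_{\mathrm F}D+LD^2/2$.
Then $\sigma\|\bu-\bu^*\|^2\le12\Delta$. Moreover, there is $\gamma\in[0,\Gamma]^M$ with
$\sum_i\gamma_i\le14L\Delta/\sigma$ such that:
\[
F(\bu^\theta)-F(\bu)\le\ip{\gamma,\theta}\quad\text{and}\quad
\tfrac\sigma2\|\bu^\theta-\bu\|^2\le\ip{\gamma,\theta}\qquad\forall\theta\in[0,1]^M .
\]
\end{lemma}

For a set $S$ of constraints, let $\dist(i,S)$ be the distance from $i$ to
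$\bigcup_{j\in S}\cN_j$. It is infinite if $S$ is empty, and we put $\rho^\infty=0$. The
growth of the graph enters the analysis only through the following estimate.

\begin{lemma}\label{lem_cover}
Let $\gamma$ be as in Lemma \ref{lem_cost} and let
$C_1=\Gamma\omega c_b\,b\rho/(b\rho-1)$. For every $S$ and every $R>0$:
\[
\sum_{i=1}^M\gamma_i\,\rho^{\dist(i,S)}\le C_1R\,|S|+\frac{14L\Delta}{\sigma}\min\{1,R^{1-q}\}.
\]
\end{lemma}

\begin{proof}
For $R<1$ this follows from the bound on $\sum_i\gamma_i$. For $R\ge1$, let $r$ be the
least integer with $(b\rho)^r>R$. At most $\omega|S|c_bb^l$ subsystems are at distance $l$
from $S$. Hence those at distance less than $r$ contribute at most
$\Gamma\omega c_b|S|\sum_{l<r}(b\rho)^l\le C_1R|S|$. For the others, \eqref{qid} gives
$\rho^{\dist(i,S)}\le\rho^r\le R^{1-q}$.
\end{proof}

A first consequence is a power law for the multipliers.

\begin{theorem}\label{th_tail}
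Every optimal multiplier of \eqref{prob} satisfies:
\[
|\{j:\lambda_j^*>s\}|\le C\Delta\min\{s^{-1},s^{-q}\}\qquad\forall s>0 .
\]
In particular, if $b\rho^2<1$, then $\|\lambda^*\|^2\le C\Delta$.
\end{theorem}

\begin{proof}
Take $S=\{j:\lambda_j^*>s\}$, $\bu=\bu^*$ and $\theta_i=\rho^{\dist(i,S)}$. By \eqref{mix},
we have $h_j(\bu^\theta)\le\rho-1$ for $j\in S$ and $h_j(\bu^\theta)\le0$ for all other
$j$. Therefore:
\[
F^*=d(\lambda^*)\le F(\bu^\theta)+\ip{\lambda^*,h(\bu^\theta)}
\le F^*+\ip{\gamma,\theta}-(1-\rho)s|S| .
\]
Lemma \ref{lem_cover} with $R=(1-\rho)s/(2C_1)$ gives the first claim. The second follows
from $\|\lambda^*\|^2=\int_0^\infty2s\,|\{j:\lambda_j^*>s\}|\,ds$ and $q>2$.
\end{proof}

Thus, below the threshold, the Slater bound $\Delta/(1-\rho)$ overestimates $\|\lambda^*\|$
by a factor of order at least $\sqrt\Delta$.

\subsection{A local method for restoring feasibility}

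By \eqref{mix}, it suffices to find $\theta$ with
$\theta_j^{\min}\ge[h_j(\bu)]_++\rho\theta_j^{\max}$ for all $j$. We do this by value
iteration, starting from above. A maximum over the empty set is taken to be zero.

\begin{center}
\fbox{\parbox{0.8\textwidth}{
\begin{center}\textbf{Algorithm (LFR)}$(\bu,T)$\end{center}
Set $\theta^0=\eb$. For $l=0,\dots,T-1$ compute in parallel:
\[
\theta_i^{l+1}=\min\Big\{1,\;\max_{j\in\cC_i}\Big([h_j(\bu)]_+
+\rho\max_{i'\in\cN_j}\theta_{i'}^l\Big)\Big\}.
\]
Return $\bu^\theta$, where $\theta=\theta^T$.
}}
\end{center}

The algorithm takes $T+1$ rounds. The next theorem shows that its cost is paid by half of
the penalty term in \eqref{hdg}, up to a remainder of order $\psi(T)\Delta$.

\begin{theorem}\label{th_lfr}
For every $\bu\in\bU$ and $T\ge1$, the output of algorithm \textbf{\upshape(LFR)} is
feasible for \eqref{prob}. If $\bu$ and $\gamma$ are as in Lemma \ref{lem_cost}, then:
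\begin{equation}\label{lfr}
\ip{\gamma,\theta}\le\frac{\sigma D^2}{4}\,\cP_T(\bu)+C_2\,\psi(T)\Delta .
\end{equation}
\end{theorem}

\begin{proof}
The update is monotone and $\theta^1\le\theta^0$, so the sequence $\theta^l$ is
nonincreasing. The inequality $\theta^T\ge\theta^{T+1}$ gives
$\theta_j^{\min}\ge\min\{1,[h_j(\bu)]_++\rho\theta_j^{\max}\}$ for each $j$. If
$\theta_j^{\min}=1$, then $h_j(\bu^\theta)=h_j(\tu)<0$. Otherwise $h_j(\bu^\theta)\le0$ by
\eqref{mix}. This proves feasibility.

To prove \eqref{lfr}, we define:
\[
S_\tau=\{j:h_j(\bu)>\tau\},\qquad
\Theta_i=\frac1{1-\rho}\int_0^\infty\rho^{\dist(i,S_\tau)}\,d\tau .
\]
For $i,i'\in\cN_j$ and $\tau>0$ we have:
\[
(1-\rho)\mathbf 1_{\{j\in S_\tau\}}+\rho\cdot\rho^{\dist(i',S_\tau)}\le\rho^{\dist(i,S_\tau)} .
\]
Indeed, both distances vanish if $j\in S_\tau$, and in any case
$\dist(i,S_\tau)\le\dist(i',S_\tau)+1$. Integrating over $\tau$ gives
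$[h_j(\bu)]_++\rho\Theta_{i'}\le\Theta_i$. By induction, $\theta_i^l\le\rho^l+\Theta_i$ for
all $l$.

We now apply Lemma \ref{lem_cover} to each set $S_\tau$, with:
\[
R(\tau)=c_1\eta T\sinh(\eta T\tau),\qquad c_1=\frac{(1-\rho)\sigma D^2}{4C_1}.
\]
Since $\int_0^\infty R(\tau)|S_\tau|\,d\tau=c_1\cP_T(\bu)$, we obtain:
\[
\ip{\gamma,\theta}\le\frac{\sigma D^2}{4}\cP_T(\bu)
+\frac{14L\Delta}{\sigma}\Big(\rho^T+\frac{I}{1-\rho}\Big),\qquad
I=\int_0^\infty\min\{1,R(\tau)^{1-q}\}\,d\tau .
\]
We substitute $s=\eta T\tau$ and split the integral at $s=1/T$:
\[
I\le\frac{1}{\eta T^2}+\frac{c_1^{1-q}}{(\eta T)^q}\int_{1/T}^\infty(\sinh s)^{1-q}\,ds .
\]
The last integral converges at infinity because $q>1$. Using $\sinh s\ge s$ on $[1/T,1]$,
it is $\cO(T^{q-2})$ for $q>2$, $\cO(\ln 2T)$ for $q=2$ and $\cO(1)$ for $q<2$. Hence
$I\le C\psi(T)$. Also $\rho^T\le C\psi(T)$, and \eqref{lfr} follows.
\end{proof}

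\subsection{The complete method and its rate of convergence}

We restart algorithm \textbf{(HDG)} with doubling lengths and restore feasibility once, at
the end.

\medskip
\noindent\textsc{Algorithm} (\emph{Restarted hyperbolic dual gradient method}).\\
\textbf{Initialization:} Choose $n\geq 0$ and $\ba^0\in\bU$ with $F(\ba^0)\le F(\tu)$, for
example $\ba^0=\tu$.\\
\textbf{Outer loop:} For $s=0,\dots,n$, put $T_s=2^sT_0$ and
$\ba^{s+1}=\textbf{(HDG)}(\ba^s,T_s)$.\\
\textbf{Output:} $\bar\bu^n=\textbf{(LFR)}(\ba^{n+1},T_n)$.
\medskip

The total number of rounds is $2\sum_{s\le n}T_s+T_n+1\le5T_n$. Given a budget of $k$
rounds, we take the largest $n$ with $5T_n\le k$. If $k<5T_0$, we return $\tu$.

\begin{theorem}\label{th_upper}
Let Assumptions \ref{as_data} and \ref{as_slater} hold. For every $k\ge1$, the point
$\bar\bu$ returned within $k$ rounds satisfies:
\[
\bar\bu\in\bU,\qquad h(\bar\bu)\le0,\qquad
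\tfrac\sigma2\|\bar\bu-\bu^*\|^2\le F(\bar\bu)-F^*\le C_3\,\psi(k)\,\Delta .
\]
For $k\ge5T_0$, the quantities $\|\ba^{n+1}-\bu^*\|^2$ and $|F(\ba^{n+1})-F^*|$ are also at
most $C\psi(k)\Delta$.
\end{theorem}

\begin{proof}
For $k<5T_0$ it is enough to note that $F(\tu)-F^*\le\Delta$. Let $k\ge5T_0$ and put
$e_s=\sigma\|\ba^s-\bu^*\|^2$. If $F(\ba^s)\le d(0)+2\Delta$, then $e_s\le12\Delta$ by
Lemma \ref{lem_cost}, and \eqref{hdg} gives $F(\ba^{s+1})\le F^*+\Delta\le d(0)+2\Delta$.
Thus Lemma \ref{lem_cost} applies to every $\ba^s$.

For the analysis, let $\bar\bu^s=\textbf{(LFR)}(\ba^{s+1},T_s)$ for every $s$, and let
$W_s=\ip{\gamma,\theta}$ be the corresponding cost bound. Adding twice \eqref{lfr} to
\eqref{hdg} cancels the penalty term:
\begin{equation}\label{rec}
F(\bar\bu^s)-F^*+W_s\le F(\ba^{s+1})-F^*+2W_s\le\frac{e_s}{128}+2C_2\psi(T_s)\Delta .
\end{equation}
The point $\bar\bu^s$ is feasible. Hence \eqref{growth} and Lemma \ref{lem_cost} give:
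\[
e_{s+1}\le2\sigma\|\bar\bu^s-\bu^*\|^2+2\sigma\|\bar\bu^s-\ba^{s+1}\|^2
\le4\big(F(\bar\bu^s)-F^*+W_s\big)\le\frac{e_s}{32}+8C_2\psi(T_s)\Delta .
\]
The function $k^2\psi(k)$ is nondecreasing, so $\psi(T_s)\le4\psi(T_{s+1})$ and:
\[
\frac{e_{s+1}}{\psi(T_{s+1})}\le\frac18\,\frac{e_s}{\psi(T_s)}+32C_2\Delta .
\]
Together with $e_0\le12\Delta$, this yields $e_s\le C\psi(T_s)\Delta$ for all $s$. By
\eqref{rec}, the numbers $F(\bar\bu^n)-F^*$, $W_n$ and $F(\ba^{n+1})-F^*$ are at most
$C\psi(T_n)\Delta$. Also $F(\ba^{n+1})\ge F(\bar\bu^n)-W_n\ge F^*-W_n$. Finally,
$k/10<T_n\le k$ implies $\psi(T_n)\le100\psi(k)$.
\end{proof}

\begin{remark}
$(i)$ The method does not use $b$, $c_b$, $M$ or $\Delta$. Apart from the choice of
$\ba^0$, it uses $\tu$ and $\rho$ only in algorithm \textbf{(LFR)}. If $F$ is separable, we
can start from its minimizer over $\bU$. Then $\ba^{n+1}$ attains the stated rate although
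no Slater vector is known.

$(ii)$ If $\tu$ exists but is unknown, a Slater vector can be computed once. We apply
Theorem \ref{th_hdg} to the cost $\frac12\|\bu-\ba\|^2$ and the functions $g_{ji}/\rho$,
with the corresponding value of $\eta$. This gives $\cP_T(\hat\bu)\le2M$, so the original
loads at $\hat\bu$ are at most $\rho(1+\ln(4M+2)/(\eta T))$. Any fixed load $\rho'>\rho$ is
thus reached in $\cO(\ln 2M)$ rounds.
\end{remark}

\section{Lower bounds for arbitrary distributed methods}\label{sec_lower}

We now construct quadratic programs in which the network amplifies the multipliers along
long chains of variables. Large multipliers make a chain rigid, so that its optimal
position is decided at one end. Subsystems near the other end cannot learn this position in
$k$ rounds.

\subsection{A framework based on two indistinguishable problems}

Let $m=2k$. We use finitely many scalar variables $z_a\in[0,1]$ and finitely many chains
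$x_{\nu,0},\dots,x_{\nu,m}\in[0,\tau_\nu]$, where $0<\tau_\nu\le1$. The cost is:
\begin{equation}\label{cost}
F(z,x)=\sum_a\Big(z_a+\frac{z_a^2}{2}\Big)+\sum_{\nu}\sum_{l=0}^m\frac{x_{\nu,l}^2}{2}.
\end{equation}
For given coupling constraints, we call this problem $(P_0)$. Problem $(P_1)$ is the same,
except that each $x_{\nu,0}$ is fixed at $\tau_\nu$. In both problems, $\tu$ has all the
variables at their upper bounds. Each subsystem will own at most one $z$-variable and one
$x$-variable. Therefore $\Delta\le2M$, and all our examples have the constants:
\begin{equation}\label{const}
\sigma=L=c_{\mathrm h}=1,\qquad D=2,\qquad c_{\mathrm F}=3 .
\end{equation}

\begin{lemma}\label{lem_two}
Suppose that:
\begin{itemize}
\item[$(a)$] the coupling constraints hold whenever $z=0$ and each chain is constant;
\item[$(b)$] every feasible point satisfies
$\sum_az_a\ge m\sum_\nu\tau_\nu\sum_{l=1}^m[x_{\nu,l-1}-x_{\nu,l}]_+$;
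\item[$(c)$] the owners of $x_{\nu,l}$ and $x_{\nu',0}$ are at distance at least $l$, for
all $\nu,\nu',l$.
\end{itemize}
Then the output $\bu$ of any $k$-round method satisfies
$\mathbb E\|\bu-\bu^*\|^2\ge\frac k4\sum_\nu\tau_\nu^2$ for at least one of the problems
$(P_0)$ and $(P_1)$.
\end{lemma}

\begin{proof}
By $(a)$, the solution of $(P_0)$ is zero. Consider a feasible point of $(P_1)$ and put
$\xi_\nu=\sum_{l=1}^m[x_{\nu,l-1}-x_{\nu,l}]_+$. Then $x_{\nu,l}\ge\tau_\nu-\xi_\nu$, and
by convexity $x_{\nu,l}^2/2\ge\tau_\nu^2/2-\tau_\nu\xi_\nu$ for $l=1,\dots,m$. By $(b)$,
the cost is at least $(m+1)\sum_\nu\tau_\nu^2/2$. Hence the solution of $(P_1)$ is $z=0$,
$x_{\nu,l}=\tau_\nu$.

The data of the two problems differ only at the owners of the variables $x_{\nu,0}$. By
$(c)$, for $k<l\le2k$ the output $x_{\nu,l}$ has the same distribution in both problems.
Since $x^2+(x-\tau_\nu)^2\ge\tau_\nu^2/2$ for all $x$, the two expected squared errors add
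up to at least $\frac k2\sum_\nu\tau_\nu^2$.
\end{proof}

\subsection{A lower bound on every graph}

We denote by $V_-(r)$ and $V_+(r)$ the smallest and the largest number of vertices in a
ball of radius $r$ of $\cG$.

\begin{theorem}\label{th_every}
Let $\cG$ have maximum degree $\omega_0$ and contain two vertices at distance $2k$. Let
$\rho\in(0,1)$ and let $H\ge0$ be an integer. There are two quadratic programs on $\cG$
that satisfy Assumptions \ref{as_data} $(i)$--$(ii)$ and \ref{as_slater}, with the
constants \eqref{const} and $\omega=2\omega_0+2$, such that any $k$-round method has, on
one of them:
\[
\mathbb E\|\bu-\bu^*\|^2\ge\frac{\tau^2}{24V_+(H)}\,\Delta,\qquad
\tau=\min\Big\{1,\frac{\rho^{H+1}V_-(H)}{2k(2H+1)}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $i_0,\dots,i_m$ be a shortest path. The subsystems are the vertices of
$\bigcup_l\cB(i_l,H)$, so $M\le3kV_+(H)$. Each subsystem $i$ owns a variable $z_i$. There
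is a single chain, and $x_l\in[0,\tau]$ is owned by $i_l$. The constraints are:
\begin{align*}
&\rho z_i+(1-z_{i'})\le1 &&\text{for all ordered pairs of adjacent subsystems } i,i',\\
&\rho x_{l-1}+\rho(1-x_l)+(1-\rho)(1-z_{i_l})\le1 &&\text{for } l=1,\dots,m .
\end{align*}
All the loads at $\tu$ equal $\rho$, and conditions $(a)$ and $(c)$ hold. The first family
gives $z_i\ge\rho^Hz_{i_l}$ for $i\in\cB(i_l,H)$. The second gives
$z_{i_l}\ge\rho[x_{l-1}-x_l]_+$. Since the path is a shortest one, each vertex lies in at
most $2H+1$ of the balls $\cB(i_l,H)$. Therefore:
\[
\sum_iz_i\ge\frac1{2H+1}\sum_{l=1}^m\sum_{i\in\cB(i_l,H)}z_i
\ge\frac{\rho^{H+1}V_-(H)}{2H+1}\sum_{l=1}^m[x_{l-1}-x_l]_+ ,
\]
which implies $(b)$. The result follows from Lemma \ref{lem_two} and $\Delta\le6kV_+(H)$.
\end{proof}

\subsection{A matching lower bound and the optimal rate}

Theorem \ref{th_every} gives the right exponent but loses logarithmic factors. To match
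\eqref{psi} exactly, including the critical case, we attach a chain to every edge of a
tree.

\begin{theorem}\label{th_sharp}
Let $b>1$ and $\rho\in(0,1)$. There is $c=c(b,\rho)>0$ with the following property. For
every $k\ge1$ there are two quadratic programs on a common graph that satisfy Assumptions
\ref{as_data} and \ref{as_slater}, with the constants \eqref{const}, $\omega=4b+2$ and
$c_b=8b^5/(b-1)^3$, such that any $k$-round method has, on one of them:
\[
\mathbb E\|\bu-\bu^*\|^2\ge c\,\psi(k)\,\Delta .
\]
\end{theorem}

\begin{proof}
If $b\rho^2<1$, we apply Theorem \ref{th_every} to a path, with $H=0$. Now let
$b\rho^2\ge1$ and $\kappa=b\rho>1$. Let $H\geq 1$ be the least integer with $\kappa^H\ge m$.

\emph{The problems.} Let $\cT$ be the rooted tree of depth $H$ that has
$n_\ell=2^{\lfloor\ell\log_2b\rfloor}$ vertices at depth $\ell$, each with
$n_{\ell+1}/n_\ell$ children if $\ell<H$. For $\ell+s\le H$, a vertex at depth $\ell$ has
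between $b^s/2$ and $2b^s$ descendants at depth $\ell+s$. We write $|\nu|$ for the depth of
a vertex $\nu$ and $\pi(\nu)$ for its parent, and we put:
\[
\tau_\nu=\bar\tau\kappa^{-|\nu|},\qquad\bar\tau=\min\{1/4,\;\rho(\kappa-1)/2\}.
\]
Then $\sum_{\ell\ge1}\bar\tau\kappa^{-\ell}\le\rho/2$. There is a variable $z_{\nu,l}$ for
each $\nu\in\cT$ and $l=1,\dots,m$, and a chain $x_{\nu,0},\dots,x_{\nu,m}$ for each $\nu$
other than the root. Each variable is a separate subsystem. For each $\nu$ other than the
root and $l=1,\dots,m$ we impose:
\begin{align}
&\rho z_{\pi(\nu),l}+(1-z_{\nu,l})\le1,\label{con1}\\
&(\rho-\tau_\nu)z_{\pi(\nu),l}+(1-\tau_\nu)(1-z_{\nu,l})+x_{\nu,l-1}
+(\tau_\nu-x_{\nu,l})\le1.\label{con2}
\end{align}
All the terms are nonnegative, all the loads at $\tu$ equal $\rho$, and $(a)$ holds. Two
subsystems are adjacent if they share a constraint. A constraint involves at most four
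subsystems, and a subsystem appears in at most $4b+2$ constraints.

\emph{Growth of the graph.} We view $\cT$ as a metric tree with edges of length one, and we
equip $\cT\times\mathbb R$ with the sum of the two distances. We place $z_{\nu,l}$ at
$(\nu,l)$. We place $x_{\nu,l}$ at the midpoint of the edge from $\nu$ to $\pi(\nu)$, with
second coordinate $l+\frac12$. Adjacent subsystems are then at distance one, so the graph
distance is at least the distance in $\cT\times\mathbb R$. This proves $(c)$.

A shortest path in $\cT$ first goes up and then goes down. Hence a ball of radius $r$ in
$\cT$ has at most $\sum_{s=0}^r\sum_{s'=0}^{r-s}2b^{s'}\le2b^{r+2}/(b-1)^2$ vertices. A
ball of radius $r$ in $\cT\times\mathbb Z$ then has at most $4b^{r+3}/(b-1)^3$ vertices.
The map that sends $z_{\nu,l}$ and $x_{\nu,l}$ to $(\nu,l)$ is at most two-to-one and moves
each point by at most one. Therefore $|\cB(i,r)|\le8b^{r+5}/(b-1)^3=c_bb^r$.

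\emph{Condition $(b)$.} Every feasible point satisfies:
\[
z_{\nu,l}\ge(\rho-\tau_\nu)z_{\pi(\nu),l}+[x_{\nu,l-1}-x_{\nu,l}]_+ .
\]
This follows from \eqref{con2} if $x_{\nu,l-1}\ge x_{\nu,l}$, and from \eqref{con1}
otherwise. We iterate it along the path from the root to a leaf $\nu'$. By the choice of
$\bar\tau$, any product of factors $1-\tau_\nu/\rho$ along this path is at least $1/2$.
Hence:
\[
z_{\nu',l}\ge\frac12\sum_{\nu}\rho^{H-|\nu|}[x_{\nu,l-1}-x_{\nu,l}]_+ ,
\]
where the sum is over the vertices of the path other than the root. We sum this over all
leaves $\nu'$ and all $l$. Each $\nu$ lies on at least $b^{H-|\nu|}/2$ such paths, so its
increments receive a coefficient of at least $\kappa^{H-|\nu|}/4\ge m\tau_\nu$. This proves
$(b)$.

\emph{The estimate.} We have $\Delta\le2M\le Ckb^H$ and:
\[
\sum_\nu\tau_\nu^2\ge\frac{\bar\tau^2}{2}\sum_{\ell=1}^Hb^\ell\kappa^{-2\ell}
=\frac{\bar\tau^2}{2}\sum_{\ell=1}^H(b\rho^2)^{-\ell}.
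\]
Also $b^H=\kappa^{qH}\le(2\kappa k)^q$. Thus Lemma \ref{lem_two} gives:
\[
\mathbb E\|\bu-\bu^*\|^2\ge c\,\Delta\,k^{-q}\sum_{\ell=1}^H(b\rho^2)^{-\ell}.
\]
If $b\rho^2>1$, we keep the first term of the sum. If $b\rho^2=1$, then $q=2$ and the sum
equals $H\ge\ln(2k)/\ln\kappa$.
\end{proof}

For a class of problems, let $\mathcal E(k)$ be the infimum of the numbers $\epsilon$ for
which some $k$-round method returns, on every problem of the class, a feasible point $\bu$
with $\mathbb E F(\bu)-F^*\le\epsilon\Delta$. We call an infinite connected graph of
bounded degree \emph{homogeneous with growth rate} $b\ge1$ if both $V_-(r)^{1/r}$ and
$V_+(r)^{1/r}$ tend to $b$. If such a graph is vertex-transitive, then it is homogeneous,
because $V_-=V_+$ is submultiplicative. We can now state the main result.

\begin{theorem}\label{th_main}
Fix $\rho\in(0,1)$.

$(i)$ Fix $b>1$, and consider all the problems that satisfy Assumptions \ref{as_data} and
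\ref{as_slater} with the constants of Theorem \ref{th_sharp}, or with any fixed less
restrictive constants. Then:
\[
c\,\psi(k)\le\mathcal E(k)\le C\,\psi(k)\qquad\forall k\ge1 .
\]

$(ii)$ Fix a homogeneous graph $\cG$ with growth rate $b$. Consider all the problems on
$\cG$ that satisfy Assumptions \ref{as_data} $(i)$--$(ii)$ and \ref{as_slater} with the
constants of Theorem \ref{th_every}, or with any fixed less restrictive constants. Then:
\[
\lim_{k\to\infty}\frac{\ln(1/\mathcal E(k))}{\ln k}=
\begin{cases}2&\text{if } b\rho^2\le1,\\ \ln b/\ln(b\rho)&\text{if } b\rho^2>1.\end{cases}
\]
\end{theorem}

\begin{proof}
Part $(i)$ follows from Theorems \ref{th_upper} and \ref{th_sharp} and from \eqref{growth}.

In part $(ii)$, Assumption \ref{as_data} $(iii)$ holds for every $b'>b$, and the claimed
limit is continuous in $b$. Thus Theorem \ref{th_upper} gives the required upper bound on
$\mathcal E(k)$. For the lower bound we use \eqref{growth} and Theorem \ref{th_every}. If
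$b\rho^2\le1$, we take $H=0$. Otherwise we fix $\varepsilon>0$ and take
$H=\lceil(1+\varepsilon)\ln k/\ln(b\rho)\rceil$. Then $\tau=1$ for large $k$, and
$V_+(H)=k^{(1+\varepsilon)q+o(1)}$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

For example, for $\rho=0.8$ the optimal exponent is $2$ on every lattice $\mathbb Z^n$, and
it is $\ln2/\ln1.6\approx1.47$ on the tree of degree three. Note also that the problems in
Theorem \ref{th_sharp} have a size that is polynomial in $k$. Above the threshold, the rate
$1/k^2$ therefore cannot be recovered by paying any power of $\ln M$.

\begin{remark}\label{rem_dfg}
Let $\kappa=b\rho>1$, and consider one copy of the tree $\cT$, of any depth $H$. We take
the cost \eqref{cost} without chains and the constraints \eqref{con1}, and we fix the root
variable at $1$. Then $F^*\ge\kappa^H/2$ and $\Delta\le C\kappa^{qH}$. Setting all other
variables to zero in the Lagrangian gives $d(\lambda)\le3/2+b\max_j\lambda_j$. This example
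has two consequences.

$(i)$ For large $H$ we have $\max_j\lambda_j^*\ge c\Delta^{1/q}$, so the exponent in
Theorem \ref{th_tail} is sharp.

$(ii)$ Consider the dual fast gradient method of \cite[Section 2.3]{NecNed}, started at
$\lambda^0=0$ and with exact inner solutions:
\[
\hat\lambda^k=\Big[\lambda^k+\frac{\nabla d(\lambda^k)}{2L_{\mathrm d}}\Big]_+,\qquad
\lambda^{k+1}=\frac{k+1}{k+3}\hat\lambda^k
+\frac2{k+3}\Big[\sum_{s=0}^k\frac{s+1}{4L_{\mathrm d}}\nabla d(\lambda^s)\Big]_+ .
\]
In this example $L_{\mathrm d}\ge1$ and $\nabla d\le\eb$. By induction $\lambda^k\le k^2\eb$,
and so $\hat\lambda^k\le2k^2\eb$ for $k\ge1$. For the least $H$ with $\kappa^H\ge16bk^2$ we
get:
\[
F^*-d(\hat\lambda^k)\ge4bk^2\ge c\,k^{-(2q-2)}\Delta .
\]
The primal average $\hat\bu^k$ of that method satisfies $F(\hat\bu^k)\le d(\hat\lambda^k)$
\cite[Section 2.3]{NecNed}, so $|F(\hat\bu^k)-F^*|$ is at least as large. Above the
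threshold we have $2q-2<q$. Hence this method does not attain the rate of Theorem
\ref{th_upper}, even if feasibility is not required.
\end{remark}

\section{Distributed MPC with a fixed number of rounds}\label{sec_mpc}

Theorem \ref{th_upper} is well suited to MPC. The previous solution supplies the Slater
vector, and the error bound shrinks together with the cost.

\subsection{MPC formulation}

We consider a network system $x(t+1)=Ax(t)+Bu(t)$ whose subsystems are coupled along a plant
graph of bounded degree. We call a matrix \emph{local} if its block $(i,l)$ vanishes unless
$i=l$ or the subsystems $i$ and $l$ are neighbors. The input constraints are
$u\in U=\prod_iU_i$, with compact convex sets $U_i$. The state constraints are
$x\in X=\{x:Ex\le\eb\}$, and the terminal set is $X^{\mathrm f}=\{x:E_{\mathrm f}x\le\eb\}$.
Following \cite{Koh,Rub}, we tighten the constraints progressively along the horizon:
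\begin{align}
F^*(x)=\min_{\bu}\;\;&F(x,\bu)=\sum_{t=0}^{N-1}\big(\|x(t)\|_Q^2+\|u(t)\|_R^2\big)
+\|x(N)\|_P^2\label{mpc}\\
\text{s.t.: }\;&x(0)=x,\quad x(t+1)=Ax(t)+Bu(t),\quad u(t)\in U\quad(0\le t<N),\nonumber\\
&Ex(t)\le(1-t\ec)\eb\quad(1\le t<N),\qquad E_{\mathrm f}x(N)\le\eb.\nonumber
\end{align}
Here $\|x\|_Q^2=\ip{x,Qx}$, and $\bu_i$ is the input trajectory of subsystem $i$.

\begin{assumption}\label{as_mpc}
All bounds and constants below, as well as $N$ and $\ec\in(0,1/N)$, are independent of $M$.

$(i)$ The matrices $A,B,E,E_{\mathrm f}$ are local, and $Q,R,P$ are block diagonal and
uniformly positive definite. All blocks have bounded dimensions and norms, and the vectors
$x_i$ and $u_i$ are bounded on $X$ and $U$.

$(ii)$ There is a local feedback $K$ such that, with $A_K=A+BK$, every
$x\in X^{\mathrm f}$ satisfies $Kx\in U$ and:
\[
Ex\le(1-N\ec)\eb,\qquad E_{\mathrm f}A_Kx\le(1-\ec)\eb,\qquad
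\|A_Kx\|_P^2+\|x\|_Q^2+\|Kx\|_R^2\le\|x\|_P^2 .
\]

$(iii)$ There is $\chi\ge1$ with $F^*(x)\le\chi\|x\|_Q^2$ for all $x\in X$ at which
\eqref{mpc} is feasible.
\end{assumption}

Condition $(iii)$ is a standard bound in the performance analysis of MPC \cite{GruRan}. We
eliminate the states from \eqref{mpc}, and we let $\cG$ join the subsystems at distance at
most $2N+2$ in the plant graph. A round in $\cG$ takes a fixed number of rounds in the plant
graph. The remaining inequalities have the form
$\sum_{i\in\cN_j}\ip{G_{ji},\bu_i}\le r_j(x)$, and one exchange of states makes their data
local.

Let $W>0$ be a uniform bound on the range of these left-hand sides over $\bU$. Suppose that
$x\in X$ and that $\tu\in\bU$ satisfies every inequality with slack at least $\ec$. After
we subtract the minima of the terms, the left-hand side at $\tu$ is a number $a\in[0,W]$
and the right-hand side is at least $a+\ec$. Thus we obtain a problem of the form
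\eqref{prob} with $\rho=W/(W+\ec)$. All the constants in Assumptions \ref{as_data} and
\ref{as_slater}, and hence $C_3$, are independent of $M$ and of $x$.

\subsection{Feasibility, stability and suboptimality of the closed loop}

At each state $x^n$ we run the method of Theorem \ref{th_upper} for $k$ rounds, with Slater
vector $\tu^n$. We apply the first input $u^n$ of its output $\bar\bu$. The next Slater
vector is the shifted sequence $\tu^{n+1}=(\bar u(1),\dots,\bar u(N-1),K\bar x(N))$, where
$\bar x$ is the predicted trajectory.

\begin{theorem}\label{th_mpc}
Let Assumption \ref{as_mpc} hold, let $0<\epsilon\le1/(2\chi)$ and choose $k$ with
$C_3\psi(k)\le\epsilon$. Suppose that $x^0\in X$ and that $\tu^0\in\bU$ has slack $\ec$,
and put $J_0=F(x^0,\tu^0)$. Then $x^n\in X$ and $u^n\in U$ for all $n$, and:
\[
\|x^n\|_Q^2\le\Big(1-\frac1{2\chi}\Big)^nJ_0,\qquad
\sum_{n=0}^\infty\big(\|x^n\|_Q^2+\|u^n\|_R^2\big)\le F^*(x^0)+2\chi\epsilon J_0 .
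\]
\end{theorem}

\begin{proof}
If $x^n\in X$ and $\tu^n$ has slack $\ec$, then $\bar\bu$ is feasible, so $u^n\in U$ and
$x^{n+1}\in X$. By the progressive tightening and Assumption \ref{as_mpc} $(ii)$, the
sequence $\tu^{n+1}$ has slack $\ec$ at $x^{n+1}$. Thus Theorem \ref{th_upper} applies at
every step.

Let $J_n=F(x^n,\tu^n)$ and $\ell_n=\|x^n\|_Q^2+\|u^n\|_R^2$. Since $F\ge0$, the gap
$\Delta$ at step $n$ is at most $J_n$. The inequality for the terminal cost gives:
\begin{equation}\label{dec}
J_{n+1}+\ell_n\le F(x^n,\bar\bu)\le F^*(x^n)+\epsilon J_n .
\end{equation}
We have $\ell_n\ge F^*(x^n)/\chi$ and $F^*(x^n)\le J_n$. Hence
$J_{n+1}\le(1-1/\chi+\epsilon)J_n$, which proves the first estimate. For the second, we use
$F^*(x^{n+1})\le J_{n+1}$ in \eqref{dec}, sum over $n$ and note that
$\sum_nJ_n\le2\chi J_0$.
\end{proof}

Thus $\cO(\epsilon^{-1/2})$ rounds per sampling period suffice if $b\rho^2<1$, which
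includes all plant graphs of polynomial growth. If $b\rho^2>1$, then
$\cO(\epsilon^{-1/q})$ rounds suffice.

\section{Conclusions}

We have determined, up to constant factors, the optimal rate of distributed methods for
strongly convex problems with sparse additive coupling constraints and a known Slater
vector. The accelerated rate $1/k^2$ is attainable uniformly in the size of the network if
and only if $b\rho^2<1$. Above this threshold the optimal exponent is $\ln b/\ln(b\rho)$,
which is also the tail exponent of the Lagrange multipliers. One first order method attains
the optimal rate in all cases. We have not optimized the constants, which deteriorate as
$\rho\to1$, and we have not tested the method numerically.

\section*{Appendix}

\emph{Proof of Lemma \ref{lem_cost}.} Let $\bu^\circ$ be the minimizer of $F$ over $\bU$,
so that $F(\bu^\circ)=d(0)$. By strong convexity, $\|\bu-\bu^\circ\|^2\le4\Delta/\sigma$.
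Likewise, $\|\tu-\bu^\circ\|^2$ and $\|\bu^*-\bu^\circ\|^2$ are at most $2\Delta/\sigma$.
Since $(2+\sqrt2)^2<12$, both $\|\bu-\bu^*\|^2$ and $\|\bu-\tu\|^2$ are at most
$12\Delta/\sigma$. We define:
\[
\gamma_i=\big[\ip{\nabla_iF(\bu),\tu_i-\bu_i}\big]_++\frac L2\|\tu_i-\bu_i\|^2\le\Gamma .
\]
The two inequalities for $\bu^\theta$ follow from the Lipschitz continuity of $\nabla F$,
from $\theta_i^2\le\theta_i$ and from $\sigma\le L$.

It remains to bound $\sum_i\gamma_i$. Since $\bU$ is a product, the optimality condition
for $\bu^\circ$ holds in each block: $\ip{\nabla_iF(\bu^\circ),\bv_i-\bu_i^\circ}\ge0$ for
all $\bv_i\in\bU_i$. Taking $\bv_i=\bu_i$ and $\bv_i=\tu_i$ we get:
\[
\big[\ip{\nabla_iF(\bu),\tu_i-\bu_i}\big]_+\le\ip{\nabla_iF(\bu^\circ),\tu_i-\bu_i^\circ}
+\|\nabla_iF(\bu)-\nabla_iF(\bu^\circ)\|\,\|\tu_i-\bu_i\| .
\]
We sum over $i$ and use the convexity of $F$ and the Cauchy--Schwarz inequality:
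\[
\sum_i\gamma_i\le\Delta+L\|\bu-\bu^\circ\|\,\|\tu-\bu\|+\frac L2\|\tu-\bu\|^2
\le\Delta+\frac{7L\Delta}{\sigma}+\frac{6L\Delta}{\sigma}\le\frac{14L\Delta}{\sigma}.
\qquad\Box
\]

\begin{thebibliography}{99}

\bibitem{Bro} R. Brown, F. Rossi, K. Solovey, M. T. Wolf and M. Pavone, \emph{On local
computation for optimization in multi-agent systems}, arXiv:2002.12313, 2020.

\bibitem{Con} C. Conte, T. Summers, M. N. Zeilinger, M. Morari and C. N. Jones,
\emph{Computational aspects of distributed optimization in model predictive control}, IEEE
Conference on Decision and Control, 2012.

\bibitem{Doa} M. D. Doan, T. Keviczky and B. De Schutter, \emph{A distributed
optimization-based approach for hierarchical model predictive control of large-scale
systems with coupled dynamics and constraints}, arXiv:1109.1214, 2011.

\bibitem{Flo} P. Flor\'een, P. Kaski, T. Musto and J. Suomela, \emph{Approximating max-min
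linear programs with local algorithms}, arXiv:0710.1499, 2007.

\bibitem{GHS} U. Ghai, E. Hazan and Y. Singer, \emph{Exponentiated gradient meets gradient
descent}, Algorithmic Learning Theory, 2020.

\bibitem{Gis} P. Giselsson, M. D. Doan, T. Keviczky, B. De Schutter and A. Rantzer,
\emph{Accelerated gradient methods and dual decomposition in distributed model predictive
control}, Automatica, 49, 2013.

\bibitem{GruRan} L. Gr\"une and A. Rantzer, \emph{On the infinite horizon performance of
receding horizon controllers}, IEEE Trans. Automat. Control, 53, 2008.

\bibitem{HamAyb} E. Y. Hamedani and N. S. Aybat, \emph{A decentralized primal-dual method
for constrained minimization of a strongly convex function}, arXiv:1908.11835, 2019.

\bibitem{JamTia} A. Jambulapati and K. Tian, \emph{Revisiting area convexity: faster
box-simplex games and spectrahedral generalizations}, arXiv:2303.15627, 2023.

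\bibitem{Koh} J. K\"ohler, M. A. M\"uller and F. Allg\"ower, \emph{Distributed model
predictive control: recursive feasibility under inexact dual optimization}, Automatica,
102, 2019.

\bibitem{KMW} F. Kuhn, T. Moscibroda and R. Wattenhofer, \emph{The price of being
near-sighted}, ACM-SIAM Symposium on Discrete Algorithms, 2006.

\bibitem{NecNed} I. Necoara and V. Nedelcu, \emph{Rate analysis of inexact dual first order
methods: Application to distributed MPC for network systems}, arXiv:1302.3129, 2013.

\bibitem{NecNed15} I. Necoara and V. Nedelcu, \emph{On linear convergence of a distributed
dual gradient algorithm for linearly constrained separable convex problems}, Automatica,
55, 2015.

\bibitem{NedOzd} A. Nedi\'c and A. Ozdaglar, \emph{Approximate primal solutions and rate
analysis for dual subgradient methods}, SIAM J. Optim., 19, 2009.

\bibitem{Nem} A. Nemirovski, \emph{Prox-method with rate of convergence $O(1/t)$ for
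variational inequalities with Lipschitz continuous monotone operators and smooth
convex-concave saddle point problems}, SIAM J. Optim., 15, 2004.

\bibitem{OuyXu} Y. Ouyang and Y. Xu, \emph{Lower complexity bounds of first-order methods
for convex-concave bilinear saddle-point problems}, Math. Program., 185, 2021.

\bibitem{PatBem} P. Patrinos and A. Bemporad, \emph{An accelerated dual gradient-projection
algorithm for embedded linear model predictive control}, IEEE Trans. Automat. Control, 59,
2014.

\bibitem{RebTat} P. Rebeschini and S. Tatikonda, \emph{Locality in network optimization},
arXiv:1509.06246, 2015.

\bibitem{Rub} M. Rubagotti, P. Patrinos and A. Bemporad, \emph{Stabilizing linear model
predictive control under inexact numerical optimization}, IEEE Trans. Automat. Control, 59,
2014.

\bibitem{She} J. Sherman, \emph{Area-convexity, $\ell_\infty$ regularization, and
undirected multicommodity flow}, ACM Symposium on Theory of Computing, 2017.

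\bibitem{Shi} S. Shin, M. Anitescu and V. M. Zavala, \emph{Exponential decay of sensitivity
in graph-structured nonlinear programs}, arXiv:2101.03067, 2021.

\bibitem{Yar} D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov and D. Kovalev,
\emph{Decentralized optimization with coupled constraints}, arXiv:2407.02020, 2024.

\end{thebibliography}

\end{document}
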